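# Analyticity of the central path determines, up to a polynomial factor, the number of arcs needed to follow it in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the central path of a primal-dual strictly feasible semidefinite program of order $n$, or an infeasible central path whose starting point dominates a complementary optimal pair. Cover a range of the parameter $\mu$ by intervals, each of which either has endpoint ratio at most 2 or carries a Laurent expansion of the path in $\mu^{1/q}$ for some $q\le p$. We prove that the least number of such intervals equals the least number of polynomial or rational arcs of degree $p$ that cross the range inside a wide neighborhood with parameter $\gamma$, up to a factor polynomial in $n$, $p$ and $\log(1/\gamma)$. No condition number enters, and neither strict complementarity nor nondegeneracy is assumed. An extrapolation algorithm in real arithmetic attains this count up to a polynomial factor and a squared $\log\log$ factor. At the boundary, superlinear convergence along arcs of degree $p$ that stay in the neighborhood is possible exactly when $p$ is at least the ramification index of the path.

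*Mathematics Subject Classification.* 90C51, 90C22.
*Key words and phrases.* Semidefinite programming; interior-point methods; central path; analyticity; iteration complexity.

## 1. Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices. For $C,A^1,\dots,A^m\in S^n$ and $b\in\mathbb R^m$ we study the pair of semidefinite programs (SDP)

$$\min\{C\bullet X:\ A^i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\tag{1}$$

$$\max\Big\{b^Ty:\ \sum_i y_iA^i+S=C,\ S\succeq0\Big\}.\tag{2}$$

Given $\Delta b$, $\Delta C$ and a weight $W\succ0$, an infeasible weighted central path consists of the solutions $X,S\succ0$, for $\mu>0$, of

$$A^i\bullet X=b_i+\mu\Delta b_i\quad(i=1,\dots,m),\qquad \sum_i y_iA^i+S=C+\mu\Delta C,\tag{3}$$

$$\Phi_j(X,S)=\sqrt\mu\,W.\tag{4}$$

Here $\Phi_1$ is the symmetric part of $X^{1/2}S^{1/2}$, and $\Phi_2$ is the symmetric part of $U_S^TL_X$, where $L_X$ and $U_S$ are the lower and upper Cholesky factors. For $W=I$ both versions of (4) say that $XS=\mu I$. We then speak of the *central path*, feasible or not.

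Under strict complementarity, Halická [5] proved that the feasible central path is analytic at $\mu=0$. Weighted paths were treated by Preiss and Stoer [14] and by Lu and Monteiro [9]. Trnovská [19] proved that the paths (3)–(4) are analytic in $\sqrt\mu$. Without strict complementarity, Basu and Mohammad-Nezhad [2] showed that the central path is analytic in some root of $\mu$.

This work is motivated by the speed of interior-point methods. Stoer, Wechs and Mizuno [18] used analytic parametrizations to obtain high-order methods for linear complementarity problems. For SDP, Mohammad-Nezhad, Sampourmahani and Terlaky [11] recently proved superlinear convergence of a predictor of degree $p$. They require that $p$ be at least a common ramification exponent of a family of weighted paths, and that a uniform regularity condition hold. These results are local, and their constants depend on the problem. In the other direction, Monteiro and Wright [12] showed that a broad class of first-order methods converges only linearly on linear complementarity problems without a strictly complementary solution.

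The number of steps on a given problem has been described by other means. Curvature integrals were used in [17, 8]. For linear programming, Allamigeon, Dadush, Loho, Natura and Végh [1] took as a benchmark the least number of segments of a polygonal curve in a wide neighborhood, and they gave an algorithm within a polynomial factor of it.

Our aim is to show that analyticity and fast path following are equivalent, along the whole path and for predictors of every degree. We assume either strict feasibility or the usual condition on an infeasible starting point (Section 2.1). Let $N_p$ be the least number of intervals needed to cover a range of $\mu$, where each interval has endpoint ratio at most 2 or carries a Laurent expansion of the central path in $\mu^{1/q}$ with $q\le p$. We prove the following.

- Up to polynomial factors, $N_p$ is the number of arcs of degree $p$ needed to cross the range inside a neighborhood of the path (Theorem 3.1).
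- An explicit algorithm matches this number up to polynomial and $\log\log$ factors (Theorem 3.2).
- Arcs that stay in the neighborhood and have degree below the ramification index give at best linear convergence. At the index, the radius of convergence alone guarantees where superlinear convergence begins (Theorem 3.3).

The proofs use two devices from [19]: the quadratic equations for the factors of $X$ and $S$, and normalized Cholesky factors as functions of a square root of the parameter. We apply the second along an arbitrary arc and on a complex annulus. The growth estimate in Section 3.1 uses the classical length–area method [6]; related inequalities for algebraic functions appear in [16]. Decompositions into annuli are developed in [3], and extrapolation along the path goes back to [4]. The idea that a long segment contains only a few exceptional scales appears, for linear programming, in [1].

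### 1.1. Notation

We write $X\bullet S=\operatorname{tr}(XS)$, also for complex symmetric matrices, and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ and all constants in $O(\cdot)$ are absolute.

Pairs are denoted $Z=(X,S)$, and inequalities between pairs hold componentwise. For $Z\succ0$ and $H=(H_1,H_2)$ put

$$\|H\|_Z=\max\{\|X^{-1/2}H_1X^{-1/2}\|_F,\ \|S^{-1/2}H_2S^{-1/2}\|_F\}.$$

We use the elementary facts that $\pm H\preceq\|H\|_ZZ$ and that

$$0\prec Z'\preceq\lambda Z\ \Rightarrow\ \|H\|_Z\le\lambda\|H\|_{Z'},\qquad \pm H\preceq\lambda Z\ \Rightarrow\ \|H\|_Z\le\sqrt n\,\lambda.\tag{5}$$

Let $\mathcal F$ be the affine space of all points $(X,S,\mu)$ satisfying (3) for some $y$. Two points of $\mathcal F$ with the same parameter $\mu$ satisfy

$$(X-X')\bullet(S-S')=0.\tag{6}$$

## 2. Preliminaries

### 2.1. Assumptions and definitions

The following assumptions hold throughout.

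**Assumption (A1).** The matrices $A^i$ are linearly independent.

**Assumption (A2).** There is a point $(X^0,S^0,\mu_0)\in\mathcal F$ with $X^0,S^0\succ0$ and $X^0S^0=\mu_0I$.

**Assumption (A3).** Either $\Delta b=0$ and $\Delta C=0$, or (1), (2) have an optimal pair with $X^*S^*=0$, $X^*\preceq X^0$ and $S^*\preceq S^0$.

The first case of (A3) is the strictly feasible case, where a complementary optimal pair $Z^*=(X^*,S^*)$ also exists. The second case can be arranged for any problem with a complementary optimal pair, by taking for $X^0$ and $S^0$ large multiples of $I$.

Whenever $\mathcal F$ contains a positive definite point with parameter $\mu>0$, it contains exactly one with $XS=\mu I$. We denote this *center* by $Z(\mu)=(X(\mu),S(\mu))$.

We consider weights with $\|W-I\|_F<1/(3\sqrt2)$. With $\mu=\rho^2$, condition (4) can be written as one of the quadratic systems

$$\begin{aligned}&Y_1^2=X,&&Y_2^2=S,&&Y_1Y_2+Y_2Y_1=2\rho W,\\&LL^T=X,&&UU^T=S,&&U^TL+L^TU=2\rho W,\end{aligned}\tag{7}$$

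with $Y_1,Y_2$ symmetric, $L$ lower triangular and $U$ upper triangular. The next theorem is from [13]; see also [19, Theorem 2.1, Lemmas 3.5 and 3.7].

**Theorem 2.1.** *For these weights and $\mu\in(0,\mu_0]$, the system (3)–(4) has a unique solution $Z_W(\mu)\succ0$, which is analytic in $\mu$. Along this path, the Jacobian of (3), (7) with respect to $X,y,S$ and the two factors is nonsingular.*

For $0<\gamma\le1/2$ define the wide and the narrow neighborhood

$$\mathcal N_\gamma=\{(X,S,\mu)\in\mathcal F:\ X,S\succ0,\ \gamma\mu I\preceq X^{1/2}SX^{1/2}\preceq\gamma^{-1}\mu I\},$$

$$\mathcal N_F=\{(X,S,\mu)\in\mathcal F:\ X,S\succ0,\ \|X^{1/2}SX^{1/2}-\mu I\|_F\le\mu/10\}\subset\mathcal N_\gamma.$$

In the feasible case one may take $\mu=X\bullet S/n$, which is an affine function of a feasible pair. The usual one-sided neighborhood $\lambda_{\min}(XS)\ge\gamma'\mu$ then lies in $\mathcal N_\gamma$ with $\gamma=\min\{\gamma',1/(2n)\}$.

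**Definition 2.1.** An *arc of degree $p$* is a map

$$t\mapsto(\hat X(t),\hat S(t),\hat\mu(t))/\omega(t)$$

from a bounded real interval into $\mathcal F$, where $\hat X,\hat S,\hat\mu,\omega$ are real polynomials of degree at most $p$ and $\omega>0$ on the interval. The arc is *polynomial* if $\omega=1$. It *covers* the values taken by $\hat\mu/\omega$.

Segments have degree 1, the ellipses of arc-search methods [20] have degree 2, and Taylor predictors of order $p$ have degree $p$.

**Definition 2.2.** An interval $[\mu_1,\mu_2]\subset[0,\mu_0]$ with $\mu_1<\mu_2$ is *short* if $\mu_2\le2\mu_1$. For an integer $q\ge1$, it is *$q$-regular* if $t\mapsto Z(t^q)$ extends holomorphically from the positive axis to the annulus $\mu_1^{1/q}<|t|<\mu_2^{1/q}$. Regularity *for $Z_W$* is defined in the same way.

For $0\le\alpha<\beta\le\mu_0$, let $N_p(\alpha,\beta)\le\infty$ be the least number of intervals that cover $[\alpha,\beta]$, each of them short or $q$-regular for some $q\le p$.

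Both properties pass to subintervals, so a minimal cover can be taken to be a partition of $[\alpha,\beta]$.

The central path is semialgebraic, and it is bounded on $(0,\mu_0]$ by Lemma 2.1(b) below. By Puiseux's theorem there is a least $q$ for which $Z(t^q)$ is analytic at $t=0$. This $q$ is the *ramification index*.

**Example 2.1.** Put $y_0=1$. Minimize $y_q$ subject to positive semidefiniteness of the two Hankel blocks

$$(y_{i+j})_{0\le i,j\le q/2},\qquad (y_{i+j+1})_{0\le i,j\le(q-1)/2}.$$

The point $y_k=k!$ is strictly feasible. The $2\times2$ minors give $0\le y_k\le y_q^{k/q}$, so the feasible central path exists. The scaling $y_k\mapsto s^ky_k$ changes the logarithmic barrier by a constant. Hence $y_k(\mu)=y_k(1)\mu^{k/q}$, and the ramification index is $q$.

Now take $q=2$ and $\mu_0=1$, and replace the block $y_1$ by $y_1+\sigma$, where $0<\sigma<1$. Then $y_1(\mu)=(\sqrt{\sigma^2+2\mu}-\sigma)/2$. The path is analytic at $0$, yet $N_1(0,1)\ge\log_2(2/\sigma^2)$, whereas $N_2(0,1)\le2$.

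### 2.2. Basic properties of the paths

The first two lemmas are variants of standard estimates; compare [10, 15].

**Lemma 2.1.**

(a) *Let $(X,S,\mu)\in\mathcal N_\gamma$ and $\kappa=2n/\gamma^2$. The traces of $X^{-1}X(\mu)$, $X(\mu)^{-1}X$, $S^{-1}S(\mu)$ and $S(\mu)^{-1}S$ are at most $\kappa$.*

(b) *For $\mu,\nu\in(0,\mu_0]$ we have $Z(\nu)\preceq4n\max\{1,\nu/\mu\}Z(\mu)$. The same holds for $Z_W$, with $K=500n^3$ in place of $4n$.*

(c) *For $\mu,\nu\in(0,\mu_0]$ we have $\|Z(\nu)-Z(\mu)\|_{Z(\mu)}\le e^{8n|\log(\nu/\mu)|}-1$.*

*Proof.* By (6), every $(X,S,\mu)\in\mathcal F$ for which the center exists satisfies

$$X\bullet S(\mu)+X(\mu)\bullet S=n\mu+X\bullet S.\tag{8}$$

(a) The right side of (8) is at most $2n\mu/\gamma$. Now use $S(\mu)=\mu X(\mu)^{-1}$, $S\succeq\gamma\mu X^{-1}$ and $X\succeq\gamma\mu S^{-1}$.

(b) We first show that

$$X^*\bullet S(\mu)+X(\mu)\bullet S^*\le3n\mu.\tag{9}$$

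In the feasible case the left side equals $n\mu$. In the other case apply (8) to $Z=\theta Z(\mu_0)+(1-\theta)Z^*$ with $\theta=\mu/\mu_0$. This pair satisfies $Z\succeq Z^*$ and $X\bullet S\le2n\mu$, which gives (9).

Now let $\nu=\theta\mu$ with $\theta\le1$, and apply (8) at $\nu$ to $\theta Z(\mu)+(1-\theta)Z^*$. By (9), this pair has $X\bullet S\le3n\nu$. Therefore

$$X(\mu)\bullet S(\nu)+X(\nu)\bullet S(\mu)\le4n\mu,$$

which proves the claim for the central path in both orders of $\mu$ and $\nu$.

On $Z_W$, let $B$ be $X^{1/2}S^{1/2}/\sqrt\mu$ or $U_S^TL_X/\sqrt\mu$. It has real eigenvalues and symmetric part $W$, so

$$\|B-I\|_F^2\le\|B-I\|_F^2+\operatorname{tr}\big((B-I)^2\big)=2\|W-I\|_F^2<1/9.$$

The eigenvalues of $XS/\mu$ are the squared singular values of $B$. Hence the path lies in $\mathcal N_{4/9}$, and (a) gives the claim with $4n\kappa^2\le K$.

(c) Apply the scaling

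$$X\mapsto X(\mu)^{-1/2}XX(\mu)^{-1/2},\qquad S\mapsto X(\mu)^{1/2}SX(\mu)^{1/2}/\mu,\tag{10}$$

which sends $Z(\mu)$ to $(I,I)$ and preserves orthogonality. Let $(P_1,P_2)$ be the image of $\mu Z'(\mu)$, and keep the names $X^*,S^*$ for the images of the optimal pair.

Then $P_1+P_2=I$, and (9) gives $\operatorname{tr}(X^*+S^*)\le3n$. By (3), the matrices $P_1-I+X^*$ and $P_2-I+S^*$ are orthogonal. Their sum has norm at most $4n$, and so does each of them. Hence $\|\mu Z'(\mu)\|_{Z(\mu)}\le8n$.

Integration gives $Z(\nu)\preceq e^{8n|\log(\nu/\mu)|}Z(\mu)$. A second integration, using (5), gives (c). □

Write $\delta(Z,\mu)=\|Z-Z(\mu)\|_{Z(\mu)}$.

**Lemma 2.2.** *Let $\mu,\nu\in(0,\mu_0]$ and $(Z,\mu)\in\mathcal F$.*

(a) *If $\delta(Z,\mu)\le1/25$, then $(Z,\mu)\in\mathcal N_F$. If $(Z,\mu)\in\mathcal N_F$, then $\delta(Z,\mu)\le1/8$.*

(b) *If $|\log(\nu/\mu)|\le1/(250n)$, the segment between the centers at $\mu$ and $\nu$ lies in $\mathcal N_F$.*

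(c) *Let $0<\varepsilon\le1/25$. From a point of $\mathcal N_F$ with parameter $\mu$, one can compute a point of $\mathcal F$ with parameter $\nu$ and $\delta\le\varepsilon$ by solving $O(n|\log(\nu/\mu)|+\log\log(1/\varepsilon))$ linear systems of size $O(n^2)$.*

*Proof.* (a) Use the scaling (10), and put $V=X^{1/2}SX^{1/2}$. Since $V$ is symmetric and similar to $XS$,

$$\|V-I\|_F\le\|XS-I\|_F\le2\delta+\delta^2.$$

This proves the first claim. For the second, put $B=X^{-1}-I$. Equation (6) becomes $\operatorname{tr}(B^2(I+B)^{-1})=-B\bullet(V-I)$. Thus $\|B\|_F^2/(1+\|B\|_F)\le\|B\|_F/10$, so $\|B\|_F\le1/9$ and $\|X-I\|_F\le1/8$. The argument for $S$ is the same.

(b) By Lemma 2.1(c), both endpoints are within $0.033$ of every intermediate center, in the norm of that center. Apply convexity and (a).

(c) The matrices $X(\mu)$ and $S(\mu)$ minimize self-concordant barrier functions. When $\delta<1/4$, one Newton step for each function replaces $\delta$ by at most $4\delta^2$ [15, Section 2.2]. Three steps therefore take $\delta\le1/8$ to $\delta\le2^{-10}$.

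The resulting pair $Z$ is within $1/25$ of $Z(\mu')$ whenever $|\log(\mu'/\mu)|\le1/(250n)$. Project its two components orthogonally, in their own local norms, onto the affine spaces (3) for $\mu'$. By (5), the new point has $\delta\le\frac1{25}\cdot\frac{26}{24}<\frac18$. Repeat until $\nu$ is reached, and finish with $O(\log\log(1/\varepsilon))$ Newton steps. □

**Lemma 2.3.** *On the annulus of an interval that is $q$-regular for $Z_W$, every linear function of $Z_W(t^q)$ is constant or takes each value at most $q2^{4n^2}$ times.*

*Proof.* The equations (3), (7) and $\mu=\rho^2$ define a complex algebraic set. At most $4n^2$ of them are quadratic, and the others are linear. By Theorem 2.1, this set is a smooth curve near each point of the path. The path therefore lies in one irreducible component of dimension one, whose degree is at most $2^{4n^2}$ by Bézout's inequality [7].

The closure $\Gamma$ of its projection to the variables $(X,S,\mu)$ is an irreducible curve of no larger degree. By the identity theorem, the extension of $(Z_W(t^q),t^q)$ stays in $\Gamma$. A hyperplane either contains $\Gamma$ or meets it in at most $2^{4n^2}$ points, and each point comes from at most $q$ values of $t$. □

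## 3. Analyticity and the complexity of path following

In this section we prove the following three theorems. In all of them (A1)–(A3) hold, $p\ge1$ is an integer and $0<\gamma\le1/2$.

**Theorem 3.1.** *Let $0\le\alpha<\beta\le\mu_0$.*

(a) *If $k$ arcs of degree $p$ contained in $\mathcal N_\gamma$ together cover $(\alpha,\beta]$, then*

$$N_p(\alpha,\beta)\le c\,p^3n^2\log(np/\gamma)\,k.$$

(b) *If $N_p(\alpha,\beta)$ is finite, there is a continuous curve in $\mathcal N_F$ that starts at $Z(\beta)$, covers $(\alpha,\beta]$, and consists of at most*

$$c\,np(n^2+p)\,N_p(\alpha,\beta)$$

*polynomial arcs of degree $p$.*

**Theorem 3.2.** *Let $0<\alpha<\mu_0$ and $\ell=\lceil\log_2\log_2(4\mu_0/\alpha)\rceil$. Given a point of $\mathcal N_F$ with parameter $\mu_0$, the algorithm of Section 3.4 finds a point of $\mathcal N_F$ with parameter at most $\alpha$ in $O(p(n^2+p+\ell)N_p(\alpha,\mu_0))$ iterations. It uses*

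$$(2np)^{O(1)}\,\ell^2\,N_p(\alpha,\mu_0)$$

*real arithmetic operations, comparisons and root extractions.*

**Theorem 3.3.** *Let $q$ be the ramification index, and suppose that the Taylor series of $Z(t^q)$ at $0$ converges for $|t|^q<R$, where $0<R\le\mu_0$.*

(a) *If $p<q$ and an arc of degree $p$ contained in $\mathcal N_\gamma$ covers $[\nu,\mu]\subset(0,R]$, then $\log_2(\mu/\nu)\le c\,p^3n^2\log(np/\gamma)$.*

(b) *There is a number $E_1=2^{O(n^2+q)}$, depending only on $n$ and $q$, with the following property. For $0<\mu\le R/E_1^q$, the polynomial arc of degree $q$ that interpolates $(Z(t^q),t^q)$ at the nodes (15) stays in $\mathcal N_F$ while the parameter decreases from $\mu$ to $E_1\mu(\mu/R)^{1/q}$.*

### 3.1. Functions of bounded valence

Regularity of an interval includes no bound on the holomorphic extension. The next lemma supplies such a bound from the values on the positive axis.

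**Lemma 3.1.** *Let $D\ge1$, $q\ge0$, $r>0$ and $E_0=(250D)^3$. Let $f(t)=\sum f_kt^k$ be holomorphic for $r/E_0<|t|<rE_0$. Suppose that $f$ is constant or takes each value at most $D$ times, and that $|f(t)|\le B\max\{1,(t/r)^q\}$ for positive $t$. Then*

$$|f_k|\,r^k\le Be^{8q+1}\qquad\text{for all }k\in\mathbb Z.$$

*Proof.* We may take $r=B=1$. Put $g(w)=f(e^w)$ with $w=x+\mathrm iy$, and let $M(x)=\max_y|g(x+\mathrm iy)|$. With $h=3\log(160D)$, the function $g$ is holomorphic for $|x|\le h+1$. We claim that

$$\log M(x_0)\le q(|x_0|+1)+40D\qquad(|x_0|\le h).\tag{11}$$

Put $\lambda=e^{q(|x_0|+1)}$ and suppose that $U=\log(M(x_0)/\lambda)>0$. By the maximum principle, $M\ge M(x_0)$ throughout one of the intervals $[x_0-1,x_0]$ and $[x_0,x_0+1]$. Call this interval $J$, and let

$$\Omega=\{w:\ x\in J,\ 0\le y<2\pi,\ \lambda<|g(w)|<M(x_0)\}.$$

For each $x\in J$, the modulus $|g|$ passes from at most $\lambda$ at $y=0$ to at least $M(x_0)$. So the integral of $|g'/g|$ over each vertical section of $\Omega$ is at least $U$. The Cauchy–Schwarz inequality and the change of variables $\zeta=g(w)$ give

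$$\frac{U^2}{2\pi}\le\iint_\Omega\Big|\frac{g'}g\Big|^2\le D\iint_{\lambda<|\zeta|<M(x_0)}\frac{1}{|\zeta|^2}=2\pi DU.$$

Hence $U\le4\pi^2D$, which proves (11).

On the rectangle $|x|\le h$, $0\le y\le2\pi$, consider the harmonic function

$$H=\cosh(x/3)\cos((y-\pi)/3)\ge\tfrac12\cosh(x/3).$$

We have $|x|+1\le8H$ everywhere and $40D\le H$ on the vertical sides. The hypothesis on the horizontal sides and (11) on the vertical sides give $\log|g|\le(8q+1)H$ on the boundary. Since $\log|g|$ is subharmonic, the inequality holds inside.

At $x=0$ this gives $|f|\le e^{8q+1}$ on the unit circle. Cauchy's estimate completes the proof. □

The valence in Lemma 2.3 is exponential in $n^2$. It enters only through the width $E_0$, however, and crossing that width will cost a number of steps proportional to $\log E_0$.

### 3.2. From analyticity to arcs

Let $[r_1^q,r_2^q]$ be $q$-regular for $Z_W$. Split the Laurent series as

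$$\tilde Z(t):=Z_W(t^q)=\sum_{k\in\mathbb Z}Z_kt^k=Z^-(t)+Z^\circ(t)+Z^+(t),$$

where the three parts contain the terms with $k<0$, with $0\le k\le q$, and with $k>q$.

**Proposition 3.1.** *We have $(Z^\circ(t),t^q)\in\mathcal F$ for real $t$. There is a number $E=2^{O(n^2+q)}$, depending only on $n$ and $q$, such that for all positive $s,t\in[Er_1,r_2/E]$,*

$$\|Z^-(s)\|_{\tilde Z(t)}\le\frac{Er_1}{s},\qquad\|Z^+(s)\|_{\tilde Z(t)}\le\frac{Es}{r_2}\Big(\frac st\Big)^q.\tag{12}$$

*Proof.* The coefficients $Z_k$ are real by reflection. The linear equations of $\mathcal F$ hold on the whole annulus, so $Z_k$ satisfies the homogeneous equations for $k\ne0,q$. This proves the first claim.

Take $D=q2^{4n^2}$ and the corresponding $E_0$, and let $r>0$ lie in $[E_0r_1,r_2/E_0]$. For a real vector $v$, Lemmas 2.1(b) and 2.3 show that $f(t)=v^T\tilde X(t)v$ satisfies the hypotheses of Lemma 3.1 with $B=Kf(r)$. The same holds for $\tilde S$. Therefore

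$$\pm r^kZ_k\preceq Ke^{8q+1}\tilde Z(r).$$

By Lemma 2.1(b) and (5), with $K_1=\sqrt nK^2e^{8q+1}$,

$$\|Z_k\|_{\tilde Z(t)}\le K_1r^{-k}\max\{1,(r/t)^q\}.$$

Put $E=2K_1E_0$. For $k>q$ take $r=r_2/E_0$. For $k<0$ take $r=E_0r_1$, or let $r\to0$ if $r_1=0$. Both resulting geometric series have ratio at most $1/2$, and summing them gives (12). □

*Proof of Theorem 3.1(b).* Partition $[\alpha,\beta]$ into $N_p(\alpha,\beta)$ short or regular intervals. By Lemma 2.2(b), a short interval is crossed by $O(n)$ segments between centers.

On a $q$-regular interval $[r_1^q,r_2^q]$, use the arc $(Z^\circ(t),t^q)$ with $W=I$, for positive $t\in[100Er_1,r_2/(100E)]$. By (12) with $s=t$, this arc has $\delta\le1/50$, so it lies in $\mathcal N_F$. So do the segments joining its endpoints with positive parameter to the corresponding centers.

The rest of the interval has logarithmic length at most $2q\log(100E)=O(p(n^2+p))$. This also holds if the range of $t$ is empty. It is crossed by $O(np(n^2+p))$ segments between centers. □

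### 3.3. From arcs to analyticity

We first write the equations of the center relative to an arbitrary point $(X,S,\mu)\in\mathcal N_\gamma$. Let $G$ be a real square matrix with $GG^T=X$. Define the normalized matrix $V$ and the operator $Q$ by

$$V=\frac{G^TSG}{\mu},\qquad Q(H)=\sum_{i,j}(M^{-1})_{ij}\,(G^TA^jG\bullet H)\,G^TA^iG,\tag{13}$$

where $M_{ij}=\operatorname{tr}(A^iXA^jX)$. Thus $Q$ is the orthogonal projector onto the span of the matrices $G^TA^iG$. For $Y\succ0$, the matrix $GYG^T$ equals $X(\mu)$ if and only if

$$F(Y;Q,V):=Q(Y-I)+(\mathrm{Id}-Q)(V-Y^{-1})=0.\tag{14}$$

Indeed, the first term vanishes exactly when $GYG^T$ satisfies the primal equations in (3). The second vanishes exactly when $\mu(GYG^T)^{-1}$ satisfies the dual ones.

**Lemma 3.2.** *Let $(Q_0,V_0)$ arise in this way from a point of $\mathcal N_\gamma$, and let $\kappa=2n/\gamma^2$. For complex $Q,V$ with $\|Q-Q_0\|<\kappa^{-17}$ in the operator norm and $\|V-V_0\|_F<\kappa^{-17}$, equation (14) has an invertible symmetric solution $Y(Q,V)$ that is holomorphic in $(Q,V)$. It is real and positive definite when $Q$ and $V$ are real.*

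*Proof.* Let $Y_0\succ0$ be the solution at $(Q_0,V_0)$. By Lemma 2.1(a), the Frobenius norms of $Y_0$ and $Y_0^{-1}$ are at most $\kappa$. The same holds for $V_0$ and $I$, and $\kappa\ge8$. The Fréchet derivative of $F$ with respect to $Y$ at this point is

$$\mathcal J(H)=Q_0H+(\mathrm{Id}-Q_0)(Y_0^{-1}HY_0^{-1}).$$

Let $\mathcal J(H)=B$, and put $H_2=Q_0H=Q_0B$ and $H_1=H-H_2$. Then

$$\kappa^{-2}\|H_1\|_F^2\le H_1\bullet Y_0^{-1}H_1Y_0^{-1}=H_1\bullet(B-Y_0^{-1}H_2Y_0^{-1})\le(1+\kappa^2)\|H_1\|_F\|B\|_F.$$

So $\|\mathcal J^{-1}\|\le2\kappa^4$. Complexification preserves this bound.

Put $\eta=\kappa^{-17}$ and $r=\kappa^{-10}$. On the complex ball $\|Y-Y_0\|_F\le r$, the spectral norm of $Y^{-1}$ is at most $2\kappa$, and $\|Y^{-1}-Y_0^{-1}\|_F\le2\kappa^2r$. Consequently

$$\|D_YF-\mathcal J\|\le5\kappa^2\eta+6\kappa^3r,\qquad\|F(Y_0;Q,V)\|_F\le5\kappa\eta.$$

The map $Y\mapsto Y-\mathcal J^{-1}F(Y;Q,V)$ is therefore a $\frac12$-contraction that moves $Y_0$ by at most $r/2$. Its iterates from $Y_0$ are holomorphic in $(Q,V)$, are real for real arguments, and converge uniformly. Real matrices in the ball are positive definite because $r<1/\kappa$. □

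*Proof of Theorem 3.1(a).* It suffices to show that the part of $[\alpha,\beta]$ covered by one arc lies in $O(p^3n^2\log(np/\gamma))$ intervals, each short or $q$-regular with $q\le p$. Write the arc as

$$(\bar X,\bar S,\bar\mu)(t)=(\hat X,\hat S,\hat\mu)(t)/\omega(t).$$

We may assume that its domain has interior $(0,1)$. The covering intervals are closed, so finitely many values of $t$ may be ignored.

*Step 1: the normalized matrices along the arc.* Let $\Delta_k(t)$ be the leading principal minors of $\hat X(t)$, with $\Delta_0=1$. The lower Cholesky factor of $\bar X(t)$ is

$$G=\hat G(t)\operatorname{diag}(d_1,\dots,d_n)^{-1/2},\qquad d_k=\omega\Delta_{k-1}\Delta_k,$$

where the nonzero entries of $\hat G$ are minors of $\hat X$.

Form $Q$ and $V$ by (13), and represent $Q$ in the standard orthonormal basis of $S^n$. Each entry of $Q$ or $V$ is a rational function of $t$ of degree $O(p(m+n))$, divided by the square root of a product of at most four of the $d_k$. Since $m\le n^2$, the square of each entry is a rational function of degree $O(pn^2)$. For $0<t<1$, all entries have modulus at most $1/\gamma$.

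All poles and branch points lie among the zeros of the polynomial

$$\Theta=\omega\,\hat\mu\,\Delta_1\cdots\Delta_n\,\det\big(\operatorname{tr}(A^i\hat XA^j\hat X)\big)_{i,j}.$$

This polynomial is positive on $(0,1)$ and has degree at most $5pn^2$.

*Step 2: division of the arc.* Mark $0$, $1$, and those real parts of zeros of $\omega\hat\mu$ that lie in $(0,1)$. Bisect each gap between marked points. This gives $O(p)$ pieces of the form $t=t_0\pm s$, $0<s<h$, where $t_0$ is marked and the sign is fixed.

On such a piece, every zero of $\omega\hat\mu$ is at distance at least $s$ from $t$. Hence

$$\Big|\frac{d\log\bar\mu}{d\log s}\Big|\le2p.\tag{$*$}$$

Cut $(0,h)$ at the distances from $t_0$ to the zeros of $\Theta$. Altogether we obtain $O(p^2n^2)$ intervals $r_1<s<r_2$, and $\Theta$ has no zero in the corresponding annuli $r_1<|s|<r_2$.

Fix one such interval. Let $T=(np/\gamma)^{c_1}$, with a sufficiently large absolute constant $c_1$. In Steps 3 and 4 assume that $4Tr_1<r_2/(4T)$, and put

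$$\mathcal A=\{s\in\mathbb C:\ Tr_1<|s|<r_2/T\}.$$

*Step 3: the function $s\mapsto Z(\bar\mu(t_0\pm s))$ extends holomorphically to $\mathcal A$.* Substitute $s=u^2$. On the annulus $\sqrt{r_1}<|u|<\sqrt{r_2}$, each $d_k$ has no zeros and has even winding number, so it has a holomorphic square root. Thus $G$, $G^{-1}$, $Q$ and $V$ extend holomorphically in $u$.

By Step 1, each entry $f(u)=\sum f_ku^k$ of $Q$ or $V$ is constant or has valence at most $D=O(pn^2)$. Apply Lemma 3.1 with $q=0$ and $B=1/\gamma$ at the radii $\sqrt{r_2}/E_0$ and $E_0\sqrt{r_1}$. If $r_1=0$, let the second radius tend to zero. Summing the Laurent series gives

$$|f(u)-f_0|\le\frac{4eE_0}{\gamma\sqrt T}\qquad(u^2\in\mathcal A).$$

Here $E_0=O(p^3n^6)$. Fix $u_0>0$ with $u_0^2\in\mathcal A$. If $c_1$ is large enough, then $Q(u)$ and $V(u)$ differ from $Q(u_0)$ and $V(u_0)$ by less than $\kappa^{-17}$ whenever $u^2\in\mathcal A$. Lemma 3.2 therefore defines there an invertible holomorphic matrix

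$$\Xi(u)=G(u)\,Y(Q(u),V(u))\,G(u)^T.$$

Now let $u$ be real, of either sign. The square roots of the $d_k$ are real, so $G(u)$ is a real factor of $\bar X(t)$, and $Q(u),V(u)$ are given by (13) for this factor. Hence $Y(Q(u),V(u))\succ0$, and (14) shows that $\Xi(u)=X(\bar\mu(t))$.

It follows that $\Xi(-u)=\Xi(u)$ for real $u$, and then for all $u$ by the identity theorem. So $\Xi$ is a holomorphic function of $s$, and $(\Xi,\bar\mu\,\Xi^{-1})$ is the required extension.

*Step 4: change of parameter.* As polynomials in $s$, both $\hat\mu$ and $\omega$ have only zeros $\sigma$ with $|\sigma|\le r_1$ or $|\sigma|\ge r_2$. Write the corresponding linear factors as $s(1-\sigma/s)$ and $-\sigma(1-s/\sigma)$. On $\mathcal A$ this gives

$$\bar\mu=\lambda s^qe^{\psi(s)},\qquad\lambda>0,\quad q\in\mathbb Z,\quad|q|\le p,\quad|\psi|\le4p/T\le1/10,$$

where $\psi$ is holomorphic and is real on the real axis.

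If $q=0$, the values of $\bar\mu$ for positive $s\in\mathcal A$ lie in one short interval.

If $q\ne0$, put $\phi(s)=se^{\psi(s)/q}$. Then $\bar\mu=\lambda\phi^q$ and $|\phi(s)-s|\le|s|/9$. Let $2Tr_1<|\zeta|<r_2/(2T)$. By Rouché's theorem, the equation $\phi(s)=\zeta$ has exactly one solution in the disc $|s-\zeta|<|\zeta|/2$, and this solution is simple. It is therefore holomorphic in $\zeta$, and by conjugation it is positive for positive $\zeta$.

By Step 3, $Z(\lambda\zeta^q)$ extends holomorphically to this annulus of $\zeta$. The substitution $\lambda^{1/|q|}\zeta^{\operatorname{sign}q}$ shows that the corresponding range of $\mu$, intersected with $[\alpha,\beta]$, is $|q|$-regular.

In both cases, one interval accounts for all values of $\bar\mu$ with $4Tr_1<s<r_2/(4T)$.

*Step 5: counting.* What remains of $(r_1,r_2)$ consists of at most two intervals, of total logarithmic length at most $2\log(4T)$. This also holds when $4Tr_1\ge r_2/(4T)$. By $(*)$, their images under $\bar\mu$ lie in $O(p\log T)$ short intervals. Summing over the $O(p^2n^2)$ intervals of Step 2 completes the proof. □

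### 3.4. An extrapolation algorithm

For a parameter $\mu\le\mu_0$ and a degree $q$, put

$$\tau=\mu^{1/q},\qquad t_j=\tau\Big(1-\frac j{2q}\Big)\quad(j=0,\dots,q).\tag{15}$$

Suppose we have points of $\mathcal F$ with parameters $t_j^q$ and with $\delta\le\varepsilon$. Let $P_q$ be the polynomial of degree at most $q$ that interpolates their matrix pairs at the nodes $t_j$. Interpolation reproduces $1$ and $t^q$, so $(P_q(t),t^q)\in\mathcal F$ for all real $t$.

**Lemma 3.3.** *Let $[r_1^q,r_2^q]$ be $q$-regular, and let $E_1=400\cdot11^qE$. If $t>0$ satisfies*

$$E_1r_1\le t\le\tau,\qquad\Big(\frac\tau t\Big)^q\le\frac{r_2}{E_1\tau},\qquad\varepsilon\le\frac{(t/\tau)^q}{400\,n\,11^q},$$

*then $(P_q(t),t^q)\in\mathcal N_F$.*

*Proof.* On $[0,\tau]$, the Lagrange basis polynomials $l_j$ satisfy

$$\sum_j|l_j(t)|\le\sum_j\frac{(2q)^q}{j!\,(q-j)!}=\frac{(4q)^q}{q!}\le11^q.$$

Let $H_j=P_q(t_j)-Z(t_j^q)$. Since $Z^\circ$ is reproduced exactly,

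$$P_q(t)-Z(t^q)=\sum_jl_j(t)\big(Z^-(t_j)+Z^+(t_j)+H_j\big)-Z^-(t)-Z^+(t).$$

The hypotheses place $t$ and all nodes in $[Er_1,r_2/E]\cap[t/2,\tau]$. Measure all terms in the norm at $Z(t^q)$. By (12), each value of $Z^-$ has norm at most $2E/E_1$, and each value of $Z^+$ has norm at most $E/E_1$. By (5) and Lemma 2.1(b), each $H_j$ has norm at most $4n(\tau/t)^q\varepsilon$. Hence

$$\delta(P_q(t),t^q)\le3(11^q+1)E/E_1+1/100<1/25.\qquad\square$$

**Algorithm.** Put $\varepsilon=\alpha/(400\,n\,11^p\mu_0)$. While the current point of $\mathcal N_F$ has parameter $\mu>\alpha$, perform the following iteration.

1. For $q=1,\dots,p$, compute the points at the nodes (15) by Lemma 2.2(c), and form $P_q$.
2. Form the candidates $(P_q(\nu^{1/q}),\nu)$ for $q=1,\dots,p$ and $\nu=\max\{\alpha,2^{-2^i}\mu\}$, $i=0,\dots,\ell$. Add the candidate $(P_1(\mu/2),\mu/2)$.
3. Move to a candidate in $\mathcal N_F$ with the smallest parameter.

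The algorithm does not need to know the regular intervals.

*Proof of Theorem 3.2.* The added candidate is a computed node, so it lies in $\mathcal N_F$. Every iteration therefore at least halves $\mu$.

Partition $[\alpha,\mu_0]$ into $N_p(\alpha,\mu_0)$ short or regular intervals. At most two iterations start in a given short interval. For a $q$-regular interval $[r_1^q,r_2^q]$ containing the current $\mu$, put

$$x=\log_2\frac{(r_2/E_1)^q}{\mu},\qquad x'=\log_2\frac{\mu}{(E_1r_1)^q},\qquad z=\min\{x/q,\ x'\}.$$

Only $O(q\log E_1)=O(p(n^2+p))$ iterations start in this interval with $z<1$.

If $z\ge1$, then $x,x'\in[1,2^\ell]$, and some $i\le\ell$ satisfies $z/2<2^i\le z$. The value $\nu=2^{-2^i}\mu$ is at least $\alpha$, and its candidate of degree $q$ lies in $\mathcal N_F$ by Lemma 3.3. So the iteration multiplies $x$ by at least $1+1/(2q)$, or it at least halves $x'$. Since $x$ increases and $x'$ decreases, this happens $O(q\ell)$ times. The iteration bound follows.

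By Lemma 2.2(c), one iteration solves $O(p^2(n+\ell+\log p))$ linear systems. It also tests $O(p\ell)$ candidates, by checking positive definiteness and evaluating $\operatorname{tr}((XS/\nu-I)^2)$. This gives the operation count. □

By Theorem 3.1(a), if some method crosses $[\alpha,\mu_0]$ inside $\mathcal N_\gamma$ with $k$ arcs of degree $p$, then this algorithm needs at most $(2np)^{O(1)}\log(1/\gamma)\,\ell^2k$ operations.

### 3.5. Behavior at the boundary point

*Proof of Theorem 3.3.* (a) The function $w\mapsto Z(e^w)$ extends holomorphically to the half-plane $\operatorname{Re}w<\log R$, and it is bounded as $\operatorname{Re}w\to-\infty$. Suppose that a subinterval of $[0,R]$ is $q'$-regular. Then this function has period $2\pi\mathrm iq'$ on a vertical strip, and hence on the whole half-plane. So $Z(t^{q'})$ is analytic at $0$, and $q'\ge q$.

For $p<q$, only short intervals are therefore available in $[0,R]$, and $N_p(\nu,\mu)\ge\log_2(\mu/\nu)$. Apply Theorem 3.1(a) with $k=1$.

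(b) Apply Lemma 3.3 with $r_1=0$, $r_2=R^{1/q}$ and $\varepsilon=0$. □

By Example 2.1, every $q$ occurs as a ramification index. Thus no fixed degree suffices for superlinear convergence on all problems, if each iteration moves along a bounded number of arcs inside a fixed $\mathcal N_\gamma$.

For the weighted paths, [19, Theorem 3.1] gives a disc of analyticity in $\rho=\sqrt\mu$ under strict complementarity. Proposition 3.1 with $q=2$ and $r_1=0$ shows that the radius of this disc controls the relative error of the expansion, with no further dependence on the data.

**Corollary 3.1.** *Let $\|W-I\|_F<1/(3\sqrt2)$. For either symmetrization, suppose that $Z_W(\rho^2)=\sum_{k\ge0}Z_k\rho^k$, with convergence for $|\rho|<r\le\sqrt{\mu_0}$. Then, with $E=2^{O(n^2)}$,*

$$\|Z_W(\rho^2)-Z_0-\rho Z_1-\rho^2Z_2\|_{Z_W(\rho^2)}\le E\rho/r\qquad(0<\rho\le r/E).$$

## 4. Conclusion

Under (A1)–(A3), the cost of following the central path by arcs of degree $p$ is determined, up to a polynomial factor, by the continuation of the path to complex $\mu$. An annulus on which the path closes up after at most $p$ turns costs polynomially many arcs, however wide it is. The remaining scales are costly for every method that moves along such arcs inside the neighborhood. Consequently, rational arcs in a wide neighborhood save at most a polynomial factor over polynomial arcs of the same degree in the narrow one. Analyticity at the boundary is the special case in which the annulus is a punctured disc.

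The lower bounds require the whole arc to lie in the neighborhood. They do not apply to methods that test only the endpoint of a step. The passage from analyticity to arcs was proved for the weighted paths $Z_W$ as well, while the converse was proved only for $W=I$. We have not optimized the polynomial factors, and we do not know whether the factor $2^{O(n^2)}$ in Corollary 3.1 can be replaced by a polynomial in $n$.
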